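\documentclass[aps,onecolumn,notitlepage,nofootinbib,amsmath,amssymb]{revtex4-1}
\usepackage{bm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{{\bm\sigma}}
\newcommand{\bt}{{\bm\tau}}
\newcommand{\be}{{\bm\epsilon}}

\begin{document}

\title{Triplets of stationary points in the spherical $p$-spin landscape:\\ Polynomial interpolation and a short proof of the doubly-annealed complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short and rigorous proof of the formula of Pacco, Rosso and Ros for the doubly-annealed three-point complexity of the pure spherical $p$-spin model, for all $p\geq 3$, all energies and all non-degenerate overlaps. We read stationarity as an interpolation condition on a random polynomial. The Gaussian cost of a triplet is then the squared norm of the smallest interpolant, and the Hessian determinants can be estimated without computing their conditional law. For $p=3$, the explicit formula follows from a minimization over one real variable. The reduction to the two-point complexity along two special lines follows, for every $p$, by gluing two interpolants.
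\end{abstract}

\maketitle

The energy landscapes of mean-field glasses have exponentially many stationary points, and their mutual arrangement is thought to govern the dynamics at low temperature. In the pure spherical $p$-spin model~\cite{CS} this arrangement can be studied analytically with the Kac-Rice formula. The number of stationary points at a given energy reduces to a random matrix problem~\cite{Fyodorov,ABC}, and the number of pairs at a given overlap is also known~\cite{CGP,Subag,RBC}. Pacco, Rosso and Ros~\cite{PRR} (see also~\cite{Thesis}) went on to triplets, and found that stationary points accumulate and cluster near deep minima. The main result derived in their paper is an expression for the \emph{doubly-annealed} three-point complexity, which is the exponential rate of the ratio between the mean number of triplets and the mean number of pairs.

That derivation has two laborious steps. The first is the inversion of the covariance of three gradients, through an orthogonalized family of nine vectors and a symbolic $9\times 9$ inverse. The second concerns the Hessians. One of them is identified, after conditioning, with a perturbed matrix from the Gaussian Orthogonal Ensemble (GOE). The perturbation is then neglected and the other two determinants are cancelled between numerator and denominator, both without estimates. The existing rigorous tools are heavier still. For pairs, Subag~\cite{Subag} obtains the upper bound from the explicit conditional law of the Hessians and a large deviation principle. Ben Arous, Bourgade and McKenna~\cite{BBM} treat products of correlated determinants in general, given a polynomial rate of convergence of the spectrum and a bound on the smallest eigenvalues.

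Here we work with the whole landscape, viewed as a Gaussian vector in a space of polynomials. Prescribing stationary points confines this vector to an affine subspace. The Gaussian cost is the squared distance from the origin to that subspace, and for $p=3$ the relevant part of the subspace is a line. Moreover, conditioning moves the polynomial by a distance of order one, whereas a distance of order $\sqrt N$ is needed to change the spectral density of a Hessian. Neither the symbolic inverse nor the conditional means and covariances of the Hessians are required. Apart from elementary calculus, the proof uses three textbook facts: Gaussian concentration, Wigner's theorem, and the joint density of GOE eigenvalues.

Several ingredients are borrowed. Merging the energy with the gradient, and splitting off the span of the configurations, are devices of~\cite{RBBC,PRR}. Regularizing the logarithm and applying concentration is the strategy of~\cite{GZ,BBM}. Our bound on small eigenvalues is a finite-$N$ version of an idea from free probability, where integration by parts gives H\"older continuity of spectral distributions (see~\cite{BM} and references therein); a sharper bound is proved in~\cite{APSSS}. Finally, stationary points are eigenvectors of a symmetric tensor, and the joint distributions of such eigenvectors are the subject of recent work by Sasakura~\cite{Sasakura}. We have not compared our formulas with that work, and we claim no priority for the $k$-point formula below or for its geometric form. Our contribution is the proof.

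Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:def} recalls the two-point complexity and defines the three-point one. Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:concl} concludes. Appendix~\ref{app:count} proves the counting formula, and Appendix~\ref{app:norm} evaluates the minimal norm that appears in it.

\section{The $p$-spin landscape as a random polynomial}\label{sec:model}

Let $p\geq 3$. The landscape $\mathcal E$ is the centered Gaussian field on the sphere ${\bf s}^2=N$ of $\mathbb R^N$ with covariance\footnote{As in all the calculations of~\cite{PRR}, this covariance is taken to be exact.} $\frac N2({\bf s}\cdot{\bf s}'/N)^p$. To realize it, consider homogeneous polynomials $T({\bf x})=\sum T_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}$ with symmetric coefficients, equipped with the Bombieri scalar product~\cite{BBEM} $\langle T,T'\rangle=\sum T_{i_1\dots i_p}T'_{i_1\dots i_p}$. We write $[{\bf v}]$ for the linear form ${\bf x}\mapsto{\bf v}\cdot{\bf x}$. Symmetrizing the coefficients of a product of linear forms gives
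\begin{equation}\label{eq:rules}
\big\langle T,[\bs]^{p-1}[{\bf v}]\big\rangle=\frac{{\bf v}\cdot\nabla T(\bs)}{p},\qquad
\big\langle[{\bf v}_1]\cdots[{\bf v}_p],[{\bf w}_1]\cdots[{\bf w}_p]\big\rangle=\frac{\per({\bf v}_i\cdot{\bf w}_j)}{p!},
\end{equation}
where $\per$ is the permanent. If $T$ has density proportional to $e^{-N\|T\|^2}$, then $\E[T(\bs)T(\bs')]=(\bs\cdot\bs')^p/(2N)$. We may therefore set $\mathcal E(\sqrt N\bs)=NT(\bs)$ for unit vectors $\bs$, so that $T(\bs)$ is the energy density. By Euler's identity, $\bs$ is a stationary point with energy density $\epsilon$ if and only if
\begin{equation}\label{eq:stat}
\nabla T(\bs)=p\,\epsilon\,\bs .
\end{equation}

\section{Counting pairs and triplets}\label{sec:def}

Take $k$ configurations $\bs_0,\dots,\bs_{k-1}$ with energy densities $\be=(\epsilon_0,\dots,\epsilon_{k-1})$ and overlap matrix $Q_{ab}=\bs_a\cdot\bs_b$. We always assume that $Q$ is positive definite. The mean number of stationary $k$-tuples, per unit of energy and overlap, is the Kac-Rice integral
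\begin{equation}\label{eq:Z}
Z_k(Q,\be)=\int\prod_a d\bs_a\prod_{a<b}\delta(\bs_a\cdot\bs_b-Q_{ab})\;
\E\prod_a|\det\nabla_\perp^2T(\bs_a)|\,\delta\big(\nabla_\perp T(\bs_a)\big)\,\delta\big(T(\bs_a)-\epsilon_a\big).
\end{equation}
Here $\nabla_\perp$ and $\nabla^2_\perp$ are the gradient and Hessian on the unit sphere. As usual, an average containing delta functions stands for a Gaussian density multiplied by a conditional expectation.

\subsection{Previous results: pairs}

The two-point complexity~\cite{CGP,Subag,RBC} is
\begin{equation}\label{eq:S2}
\Sigma^{(2)}(\epsilon_1,q|\epsilon_0)=\frac12+\frac12\log\frac{2(p-1)(1-q^2)}{1-q^{2p-2}}-\big[F_2(\epsilon_0,\epsilon_1,q)-\epsilon_0^2\big]+I\Big(\epsilon_1\sqrt{\tfrac p{p-1}}\Big),
\end{equation}
where, with $c=(p-1)q^{p-2}(1-q^2)$,
\begin{equation}\label{eq:F2}
F_2(\epsilon_0,\epsilon_1,q)=\sum_\pm\frac{(\epsilon_0\pm\epsilon_1)^2}{2}\,K_\pm,\qquad K_\pm=\frac{1\pm(c-q^p)}{1-q^{2p-2}\pm c}.
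\end{equation}
The functions in Eq.~(9) of~\cite{PRR} are $U=K_+-K_-$ and $U_1=1+U_0=(K_++K_-)/2$, written over the common denominator $q^4[(1-q^{2p-2})^2-c^2]$. The last term of \eqref{eq:S2} is $I(y)=\Omega(\sqrt2\,y)-\frac12\log2$, where $\Omega$ is the logarithmic potential of the semicircle law (see Eq.~(2.4) of~\cite{Subag}):
\begin{equation}
\Omega(u)=\int_{-2}^2\log|\lambda-u|\,\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda
=\frac{u^2}4-\frac12-{\bf 1}_{|u|>2}\left[\frac{|u|\sqrt{u^2-4}}4-\log\frac{|u|+\sqrt{u^2-4}}2\right].
\end{equation}
We do not assume these results on pairs. Our proof also shows that \eqref{eq:S2} is the limit of $N^{-1}\log(Z_2/Z_1)$.

\subsection{Triplets: the definition}

For $k=3$ we write $Q_{01}=q$, $Q_{02}=q_0$ and $Q_{12}=q_1$. The doubly-annealed complexity, Eqs.~(22) and (23) of~\cite{PRR}, is
\begin{equation}\label{eq:def}
\Sigma^{(3)}_{2A}(\epsilon_2,q_0,q_1|\epsilon_1,\epsilon_0,q)=\lim_{N\to\infty}\frac1N\log\frac{Z_3}{Z_2},
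\end{equation}
where $Z_2$ refers to the pair $(\bs_0,\bs_1)$. Our rescaling of configurations and energies changes this ratio only by a power of $N$.

\subsection{Doubly-annealed \emph{vs} quenched averages}

Ref.~\cite{PRR} also considers a quenched complexity, on which its numerical phase diagrams are based, and an intermediate annealed one, which is reported to equal \eqref{eq:def}. Both rest on replica calculations that are not contained in that paper, and we prove nothing about them. We also leave aside its separate study of isolated Hessian eigenvalues, which do not enter the complexity. Our subject is the formula for \eqref{eq:def} together with its reductions, Eqs.~(29)--(33) of~\cite{PRR}, and its explicit form for $p=3$.

\section{The doubly-annealed complexity: results}\label{sec:results}

\subsection{The formula and its special cases}

{\bf Theorem.} \emph{Let $p\geq3$, let $\epsilon_0,\epsilon_1,\epsilon_2$ be real, and let $Q$ be positive definite.}

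\emph{(i) The limit \eqref{eq:def} exists and equals}
\begin{equation}\label{eq:main}
\Sigma^{(3)}_{2A}=\frac{Q_{2A}}2-f_{2A}+I\Big(\epsilon_2\sqrt{\tfrac p{p-1}}\Big),\qquad f_{2A}=F_3-F_2(\epsilon_0,\epsilon_1,q),
\end{equation}
\emph{where}
\begin{gather}
Q_{2A}=1+\log\frac{2(p-1)(1-q^{2p-2})}{1-q^2}+\log\frac{1-q^2-q_0^2-q_1^2+2qq_0q_1}{1-q^{2p-2}-q_0^{2p-2}-q_1^{2p-2}+2(qq_0q_1)^{p-1}},\\
F_3=p^2\sum_{a,b=0}^2\epsilon_a\epsilon_b\;\bs_a\cdot[\hat C^{-1}]^{ab}\bs_b,\qquad
\hat C^{ab}=pQ_{ab}^{p-1}\,\mathbb I+p(p-1)Q_{ab}^{p-2}\,\bs_b\bs_a^\top .\label{eq:F3}
\end{gather}
\emph{The quadratic form $F_3$ depends on the configurations only through $Q$, and does not depend on $N$.}

\emph{(ii) If $q_0=qq_1$, then $\Sigma^{(3)}_{2A}=\Sigma^{(2)}(\epsilon_2,q_1|\epsilon_1)$. If $q_1=qq_0$, then $\Sigma^{(3)}_{2A}=\Sigma^{(2)}(\epsilon_2,q_0|\epsilon_0)$.}

\emph{(iii) For $p=3$, in terms of the $3\times3$ matrix $G=Q^{-1}$,}
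\begin{equation}\label{eq:p3}
F_3=\sum_{a,b}\epsilon_a\epsilon_b\,G_{ab}^2(3Q_{ab}+4G_{ab})+6\sum_a\epsilon_a^2\,G_{aa}(1-2G_{aa})
-\frac6{\per G}\Big[\sum_a\epsilon_a(1-2G_{aa})\prod_{b\neq a}G_{ab}\Big]^2 .
\end{equation}

Powers such as $G_{ab}^2$ are powers of matrix entries. The coefficients of $\epsilon_a^2$ and $\epsilon_a\epsilon_b$ in \eqref{eq:F3} are, by definition, the functions $Y_a^{(p)}$ and $Y_{ab}^{(p)}$ of~\cite{PRR}. Eq.~\eqref{eq:p3} therefore replaces the six rational functions (A42)--(A47) listed there. As a check, at $q=q_0=q_1=1/2$ both versions give $Y_0^{(3)}=129/68$ and $Y_{01}^{(3)}=-65/68$. Part (ii) is stated in~\cite{PRR}, with verification left to the explicit expressions for $p=3$. Our proof of it is the same for every $p$.

\subsection{The smallest interpolating landscape}

Among the polynomials for which each $\bs_a$ is stationary with energy density $\epsilon_a$, the most likely one has the least norm. We set
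\begin{equation}\label{eq:min}
\mathcal F(Q,\be)=\min\big\{\|T\|^2:\ \nabla T(\bs_a)=p\,\epsilon_a\bs_a\ \text{ for all }a\big\},
\end{equation}
and denote by $Q^{\circ(p-1)}$ the matrix with entries $Q_{ab}^{p-1}$.\\

{\bf Proposition.} \emph{For fixed $k\geq1$ and $p\geq3$, locally uniformly in $(Q,\be)$,}
\begin{equation}\label{eq:k}
\lim_{N\to\infty}\frac{\log Z_k}N=\frac12\log\frac{\det Q}{\det Q^{\circ(p-1)}}-\mathcal F(Q,\be)+\sum_a\Big[\frac{1+\log(p-1)}2+\Omega(u_a)\Big],\qquad u_a=\epsilon_a\sqrt{\tfrac{2p}{p-1}} .
\end{equation}

The minimum $\mathcal F$ equals $\epsilon_0^2$ for $k=1$ and $F_3$ for $k=3$ (Appendix~\ref{app:interp}), and it equals $F_2$ for $k=2$ (Appendix~\ref{app:pair}). Subtracting the case $k=2$ of \eqref{eq:k} from the case $k=3$ thus gives part (i) of the Theorem. Subtracting $k=1$ from $k=2$ gives \eqref{eq:S2}. Parts (ii) and (iii) are proved in Appendices~\ref{app:glue} and~\ref{app:cubic}. Because the convergence is locally uniform, the same complexities are obtained by integrating over small windows of energies and overlaps, and shrinking the windows after $N\to\infty$.

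\subsection{An example of clustering}

Eq.~\eqref{eq:p3} can be evaluated by hand. Take $p=3$ and $q=q_0=q_1=2/3$. Then $G_{aa}=15/7$, $G_{ab}=-6/7$ for $a\neq b$, $K_+=117/125$ and $K_-=9$. With $\bar\epsilon$ the mean of the three energies,
\begin{equation}
F_3=\frac{459}{169}\,\bar\epsilon^{\,2}+\frac{585}{49}\sum_a(\epsilon_a-\bar\epsilon)^2 .
\end{equation}
At the energies $\epsilon_0=-1.167$ and $\epsilon_1=\epsilon_2=-1.155$ used in~\cite{PRR}, we find
\begin{equation}
\Sigma^{(2)}(\epsilon_1,q|\epsilon_0)\approx1.2\cdot10^{-3},\qquad
\Sigma^{(2)}(\epsilon_2,q_1|\epsilon_1)\approx-4.8\cdot10^{-5},\qquad
\Sigma^{(3)}_{2A}\approx2.7\cdot10^{-4}.
\end{equation}
The mean number of neighbors $\bs_2$ of $\bs_1$ is exponentially small in the absence of $\bs_0$, and exponentially large in its presence. This is the clustering of~\cite{PRR}, seen at the doubly-annealed level.

\section{Conclusions}\label{sec:concl}

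Apart from a ratio of Gram determinants, all the correlations in the doubly-annealed complexity come from one deterministic object, the smallest polynomial with the prescribed stationary points. The Hessians contribute one term per point, which depends only on the energy of that point. The argument is the same for any fixed number of points, so it also counts the longer sequences of stationary points that arise in discussions of activated dynamics. It is a first-moment argument, and a rigorous treatment of the quenched complexity would require further ideas.

\appendix

\section{The mean number of $k$-tuples: proof of the Proposition}\label{app:count}

By rotation invariance, the expectation in \eqref{eq:Z} depends on the configurations only through $Q$. We fix one $k$-tuple with these overlaps and call $S$ its span. Let $\bt_a\in S$ be the dual basis, so that $\bt_a\cdot\bs_b=\delta_{ab}$ and $\bt_a\cdot\bt_b=G_{ab}$ with $G=Q^{-1}$. All error terms below are locally uniform in $(Q,\be)$.

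\subsection{Interpolation and conditioning}\label{app:interp}

Define $LT=(\nabla T(\bs_a)/p)_a\in(\mathbb R^N)^k$ and ${\bf y}=(\epsilon_a\bs_a)_a$. By \eqref{eq:stat}, the conditioning in \eqref{eq:Z} is $LT={\bf y}$. Since $p\geq3$, the polynomial
\begin{equation}\label{eq:interp}
[\bt_a]^{p-1}\,\big[\,p{\bf v}-(p-1)({\bf v}\cdot\bs_a)\bt_a\big]
\end{equation}
has gradient $p{\bf v}$ at $\bs_a$ and zero gradient at every other $\bs_b$. Hence $L$ is onto, and $\Gamma=LL^*$ is positive definite. By \eqref{eq:rules},
\begin{equation}\label{eq:Gamma}
L^*({\bf v}_0,\dots,{\bf v}_{k-1})=\sum_a[\bs_a]^{p-1}[{\bf v}_a],\qquad
\Gamma^{ab}=\frac1pQ_{ab}^{p-1}\,\mathbb I+\frac{p-1}pQ_{ab}^{p-2}\,\bs_b\bs_a^\top=\frac{\hat C^{ab}}{p^2}.
\end{equation}
The minimizer $T_*$ of \eqref{eq:min} is the unique solution of $LT={\bf y}$ that is orthogonal to $\ker L$. Therefore
\begin{equation}\label{eq:Tstar}
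T_*=L^*\Gamma^{-1}{\bf y},\qquad\mathcal F=\|T_*\|^2={\bf y}\cdot\Gamma^{-1}{\bf y}.
\end{equation}
For $k=3$ this is \eqref{eq:F3}. For $k=1$ it gives $T_*=\epsilon_0[\bs_0]^p$ and $\mathcal F=\epsilon_0^2$.

The matrix $\Gamma$ preserves $S^k$ and $(S^\perp)^k$. On $S^k$ it is a $k^2\times k^2$ matrix determined by $Q$ and independent of $N$. On $(S^\perp)^k$ it equals $p^{-1}Q^{\circ(p-1)}\otimes\mathbb I$, so in particular $\det Q^{\circ(p-1)}>0$. As ${\bf y}\in S^k$, the minimum $\mathcal F$ is independent of $N$, and $T_*$ involves only the coordinates along $S$.

Let $\Pi$ be the orthogonal projector on $\ker L$. The vector $T$ is isotropic Gaussian, with variance $1/(2N)$ in each direction. Its law given $LT={\bf y}$ is therefore the law of
\begin{equation}\label{eq:coupling}
\tilde T=T_*+\Pi T,\qquad\text{and}\qquad\E\|\tilde T-T\|^2=\mathcal F+\frac k2 ,
\end{equation}
because $1-\Pi$ has rank $kN$.

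\subsection{The volume and the Gaussian density}

Let $W_a(T)$ be the restriction to $\bs_a^\perp$ of the quadratic form $\sqrt{2/[p(p-1)]}\,\nabla^2T(\bs_a)$. In an orthonormal basis whose first vector is $\bs_a$, its entries are $\sqrt{2p(p-1)}\,T_{1\dots1ij}$ with $i,j>1$. These coefficients and their permutations contribute exactly $\frac14\Tr W_a^2$ to $\|T\|^2$. Consequently $W_a(T)$ has density proportional to $e^{-N\Tr W^2/4}$, which is what we mean by GOE in any dimension, and
\begin{equation}\label{eq:lip}
\Tr W_a(T)^2\leq4\|T\|^2 .
\end{equation}
The spherical Hessian is the restriction of $\nabla^2T(\bs_a)-pT(\bs_a)\mathbb I$ to $\bs_a^\perp$. When $T(\bs_a)=\epsilon_a$, this gives $p^{-1}\nabla^2_\perp T(\bs_a)=\sqrt{(p-1)/(2p)}\,(W_a-u_a)$. Dividing both gradients and Hessians by $p$ leaves \eqref{eq:Z} unchanged, so
\begin{equation}\label{eq:VPD}
Z_k=V\,P\,\Big(\frac{p-1}{2p}\Big)^{k(N-1)/2}D,\qquad D=\E\prod_a\big|\det\big(W_a(\tilde T)-u_a\big)\big| .
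\end{equation}
Here $V$ is the integral of the overlap constraints, and $P$ is the density of $LT$ at ${\bf y}$.

To find $V$, add the points one at a time. The projection ${\bf z}$ of a uniform unit vector on the span of the $j$ previous points has density $N^{O(1)}(1-{\bf z}^2)^{(N-j-2)/2}$. The overlaps fix ${\bf z}$, with a Jacobian independent of $N$, and $1-{\bf z}^2$ is the ratio of two consecutive leading minors of $Q$. The unit sphere has area $(2\pi e/N)^{N/2}N^{O(1)}$. To find $P$, note that $LT$ has covariance $\Gamma/(2N)$ and use the block form of $\Gamma$. We obtain
\begin{equation}
V=\Big(\frac{2\pi e}N\Big)^{kN/2}(\det Q)^{N/2}N^{O(1)},\qquad
P=\Big(\frac{Np}\pi\Big)^{kN/2}\big(\det Q^{\circ(p-1)}\big)^{-N/2}e^{-N\mathcal F+O(1)} .
\end{equation}
The constants in \eqref{eq:VPD} combine into $[e(p-1)]^{kN/2}$. The Proposition is thus equivalent to
\begin{equation}\label{eq:D}
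\lim_{N\to\infty}\frac1N\log D=\sum_a\Omega(u_a).
\end{equation}

\subsection{The logarithm of a GOE determinant}

{\bf Lemma.} \emph{Let $W$ be a GOE matrix of size $n=N-m$, with $m\geq1$ fixed, and set $\Omega_{N,\eta}(u)=N^{-1}\E\log|\det(W-u+i\eta)|$ for $\eta\geq0$. Then $0\leq\Omega_{N,\eta}-\Omega_{N,0}\leq3\sqrt\eta$, and $\Omega_{N,0}\to\Omega$ locally uniformly.}\\

{\it Proof.} We use two classical facts (Chapter 2 of~\cite{AGZ}). The eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-N\sum\lambda_i^2/4}$, and the measure $\nu_N=N^{-1}\E\sum_i\delta_{\lambda_i}$ converges weakly to the semicircle law on $[-2,2]$. Also $\E\sum\lambda_i^2=n(n+1)/N\leq N$, and hence $\E\sum|\lambda_i|\leq N$.

Let $g(\lambda)$ be $\lambda-u$ clipped to $[-r,r]$, and let $M$ count the eigenvalues in $[u-r,u+r]$. The density is Lipschitz and decays rapidly, so we may integrate by parts in each $\lambda_i$:
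\begin{equation}
\E\Big[\sum_ig'(\lambda_i)+\sum_{i<j}\frac{g(\lambda_i)-g(\lambda_j)}{\lambda_i-\lambda_j}\Big]=\frac N2\,\E\sum_i\lambda_i\,g(\lambda_i)\leq\frac{N^2r}2 .
\end{equation}
Every term on the left is non-negative, and $M(M+1)/2$ of them equal one. Thus $(\E M)^2\leq\E M^2\leq N^2r$, that is, $\nu_N([u-r,u+r])\leq\sqrt r$ for all $r>0$. By Fubini's theorem,
\begin{equation}\label{eq:reg}
\Omega_{N,\eta}(u)-\Omega_{N,0}(u)=\int_0^\infty\nu_N([u-r,u+r])\,\frac{\eta^2\,dr}{r(r^2+\eta^2)}
\leq\sqrt\eta\int_0^\infty\frac{ds}{\sqrt s\,(1+s^2)}=\pi\sqrt{\frac\eta2}\leq3\sqrt\eta .
\end{equation}
The semicircle law satisfies the same bound on intervals, and so the same estimate \eqref{eq:reg}. For fixed $\eta>0$, weak convergence and the bounded second moments show that $\Omega_{N,\eta}$ tends to its semicircle analogue. This convergence is locally uniform, since all these functions are $\eta^{-1}$-Lipschitz. Letting $\eta\to0$ proves the Lemma. \hfill$\square$

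\subsection{The product of the conditioned determinants}

{\bf Upper bound in \eqref{eq:D}.} Fix $\eta>0$ and let $X(T)=\sum_a\log|\det(W_a(T)-u_a+i\eta)|$, so that $D\leq\E\,e^{X(\tilde T)}$. The gradient of $\log|\det(W-u+i\eta)|$ with respect to $W$ is ${\rm Re}\,(W-u+i\eta)^{-1}$, whose Frobenius norm is at most $\sqrt N/(2\eta)$. By \eqref{eq:lip}, $X$ is Lipschitz with constant $\Lambda=k\sqrt N/\eta$. So is $T\mapsto X(\tilde T)$, because $\Pi$ is an orthogonal projector.

Gaussian concentration (Section 2.3 of~\cite{AGZ}) states that $\log\E\,e^Y\leq\E Y+s^2\Lambda^2/2$ whenever $Y$ is a $\Lambda$-Lipschitz function of a Gaussian vector with covariance $s^2\mathbb I$. Taking $s^2=1/(2N)$ and then using \eqref{eq:coupling},
\begin{equation}
\log D\leq\E X(\tilde T)+\frac{k^2}{4\eta^2}\leq\E X(T)+\frac k\eta\sqrt{N\Big(\mathcal F+\frac k2\Big)}+\frac{k^2}{4\eta^2}.
\end{equation}
Each $W_a(T)$ is GOE, so the Lemma gives $\limsup N^{-1}\log D\leq\sum_a\Omega(u_a)+3k\sqrt\eta$. Now let $\eta\to0$.\\

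{\bf Lower bound in \eqref{eq:D}.} By Jensen's inequality, $\log D\geq\sum_a\E\log|\det(W_a(\tilde T)-u_a)|$, so we can treat one index $a$ at a time. The difference $\tilde T-T$ lies in the range of $L^*$. By \eqref{eq:Gamma}, its second derivatives along $S^\perp$ vanish. Hence the restriction of $W_a(\tilde T)$ to any fixed subspace of $S^\perp$ equals that of $W_a(T)$, and is exactly GOE. For $k=1$ the Lemma now concludes.

For $k\geq2$ we remove the remaining directions by averaging over a single Gaussian coordinate. Choose orthonormal vectors ${\bf v}_b\in S^\perp$, one for each $b\neq a$, and set
\begin{equation}
R=[\bt_a]^{p-2}\sum_{b\neq a}[\bt_b][{\bf v}_b],\qquad\text{so that}\qquad
W_a(R)=\sqrt{\tfrac2{p(p-1)}}\,\sum_{b\neq a}\big(\bt_b{\bf v}_b^\top+{\bf v}_b\bt_b^\top\big).
\end{equation}
At each of the $k$ configurations, every term of $R$ has at least two vanishing linear factors. Hence $R\in\ker L$, and we can write $\tilde T=T'+tR$, where $t$ is independent of $T'$ and is a centered Gaussian of variance $1/(2N\|R\|^2)$.

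The matrix $W_a(R)$ has rank $d=2k-2$, and its range is spanned by the $\bt_b$ and ${\bf v}_b$ with $b\neq a$. These $\bt_b$ span $S\cap\bs_a^\perp$, so the kernel of $W_a(R)$ in $\bs_a^\perp$ lies in $S^\perp$. Let $W'$ be the restriction of $W_a(\tilde T)$ to this kernel. It is a GOE matrix of size $N-1-d$, and it does not involve $t$. Let $\kappa$ be the product of the non-zero eigenvalues of $W_a(R)$. Both $\kappa$ and $\|R\|$ are non-zero continuous functions of $Q$, independent of $N$. Reading off the coefficient of $t^d$ in a basis that diagonalizes $W_a(R)$, we have almost surely
\begin{equation}
\det\big(W_a(T')+t\,W_a(R)-u_a\big)=\kappa\,\det(W'-u_a)\prod_{j=1}^d(t-z_j),
\end{equation}
with complex roots $z_j$ that depend only on $T'$.

Among intervals of a given length, a centered Gaussian gives the most mass to the centered one. So for every complex $z$ we have $\E\log|t-z|\geq\E\log|t-{\rm Re}\,z|\geq\E\log|t|=-\frac12\log N+O(1)$. Averaging over $t$ and then over $T'$, and applying the Lemma to $W'$,
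\begin{equation}
\E\log\big|\det\big(W_a(\tilde T)-u_a\big)\big|\geq\E\log|\det(W'-u_a)|-O(\log N)=N\,\Omega(u_a)+o(N).
\end{equation}
This proves \eqref{eq:D}, and with it the Proposition. \hfill$\square$

\section{The minimal norm: explicit evaluations}\label{app:norm}

\subsection{Two points}\label{app:pair}

Let $k=2$, and define the unit tangent vectors ${\bf e}_0=(\bs_1-q\bs_0)/\sqrt{1-q^2}$ and ${\bf e}_1=(\bs_0-q\bs_1)/\sqrt{1-q^2}$, for which ${\bf e}_0\cdot{\bf e}_1=-q$. By the symmetry exchanging the two points, for each sign the orthonormal vectors $(\bs_0,\pm\bs_1)/\sqrt2$ and $({\bf e}_0,\pm{\bf e}_1)/\sqrt2$ span an invariant plane of $\Gamma$. On this plane, \eqref{eq:Gamma} gives
\begin{equation}
\Gamma_\pm=\begin{pmatrix}1\pm q^p&\pm q^{p-1}\sqrt{1-q^2}\\ \pm q^{p-1}\sqrt{1-q^2}&\ [1\pm(c-q^p)]/p\end{pmatrix},\qquad
\det\Gamma_\pm=\frac{1-q^{2p-2}\pm c}p .
\end{equation}
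The component of ${\bf y}$ in this plane is $\big((\epsilon_0\pm\epsilon_1)/\sqrt2,\,0\big)$, and $(\Gamma_\pm^{-1})_{11}=K_\pm$. By \eqref{eq:Tstar}, $\mathcal F=F_2$. This completes the proof of part (i) of the Theorem. \hfill$\square$

\subsection{The special lines: gluing two interpolants}\label{app:glue}

Suppose $q_0=qq_1$, which says that $\bs_0-q\bs_1$ is orthogonal to $\bs_2-q_1\bs_1$. Choose orthonormal coordinates on $S$ with $\bs_1=(1,0,0)$, with $\bs_0$ in the plane $x_3=0$, and with $\bs_2$ in the plane $x_2=0$. The minimizer for $\bs_1$ alone is $T_1=\epsilon_1x_1^p$. The minimizer for a pair involves only the coordinates of the plane that it spans. The constraint at $\bs_1$ then forces the minimizers for $(\bs_0,\bs_1)$ and $(\bs_1,\bs_2)$ to have the form
\begin{equation}
T_{01}=\epsilon_1x_1^p+x_2^2\,A(x_1,x_2),\qquad T_{12}=\epsilon_1x_1^p+x_3^2\,B(x_1,x_3).
\end{equation}
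The polynomial $T_{01}+T_{12}-T_1$ has the gradient of $T_{01}$ on the plane $x_3=0$, and the gradient of $T_{12}$ on the plane $x_2=0$. It therefore satisfies all three constraints. Each of its three terms lies in the range of $L^*$, so it is the minimizer $T_*$ for the triplet. Distinct monomials are orthogonal, and we conclude that
\begin{equation}
F_3=F_2(\epsilon_0,\epsilon_1,q)+F_2(\epsilon_1,\epsilon_2,q_1)-\epsilon_1^2 .
\end{equation}
Moreover $\det Q=(1-q^2)(1-q_1^2)$ and $\det Q^{\circ(p-1)}=(1-q^{2p-2})(1-q_1^{2p-2})$. Substituting in \eqref{eq:main} gives $\Sigma^{(2)}(\epsilon_2,q_1|\epsilon_1)$. Exchanging the labels $0$ and $1$ gives the case $q_1=qq_0$, which proves part (ii). \hfill$\square$

\subsection{The case $p=3$: distance to a line}\label{app:cubic}

Cubic forms on $S$ make up a space of dimension ten. By \eqref{eq:interp}, $L$ maps it onto $S^3$, which has dimension nine. The kernel is therefore spanned by $R_0=[\bt_0][\bt_1][\bt_2]$. A particular solution of $LT={\bf y}$, again from \eqref{eq:interp}, is $H=\sum_a\epsilon_aH_a$, where $H_a=[\bt_a]^2[{\bf w}_a]$ and ${\bf w}_a=3\bs_a-2\bt_a$. Since $T_*$ is a cubic form on $S$,
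\begin{equation}\label{eq:line}
F_3=\min_{t\in\mathbb R}\|H+tR_0\|^2=\|H\|^2-\frac{\langle H,R_0\rangle^2}{\|R_0\|^2}.
\end{equation}
We have ${\bf w}_a\cdot\bt_b=3\delta_{ab}-2G_{ab}$ and ${\bf w}_a\cdot{\bf w}_b=9Q_{ab}-12\delta_{ab}+4G_{ab}$. The permanent rule in \eqref{eq:rules} then gives $\|R_0\|^2=\frac16\per G$ and
\begin{equation}
\begin{split}
\langle H_a,H_b\rangle&=\tfrac13G_{ab}^2\,({\bf w}_a\cdot{\bf w}_b)+\tfrac23G_{ab}\,({\bf w}_a\cdot\bt_b)^2
=G_{ab}^2(3Q_{ab}+4G_{ab})+6\,\delta_{ab}\,G_{aa}(1-2G_{aa}),\\
\langle H_a,R_0\rangle&=\tfrac13\big[(3-2G_{aa})-4G_{aa}\big]\prod_{b\neq a}G_{ab}=(1-2G_{aa})\prod_{b\neq a}G_{ab}.
\end{split}
\end{equation}
Inserting these in \eqref{eq:line} yields \eqref{eq:p3}, which proves part (iii). \hfill$\square$

\end{document}
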